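# MATCHING BOUNDS FOR THE NUMBER OF KNAPSACK POLYTOPE VERTICES IN TERMS OF THE LENGTHS OF THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the binary lengths of the weights $a_1,\dots,a_n$ and of the capacity $b$ of an unbounded knapsack be prescribed, no weight being longer than $b$. We determine both the largest and the mean number of vertices of the Knapsack Polytope up to a factor $C^n$, where $C$ is an absolute constant. For fixed $n$, both have the order of the product of the numbers $\log_2(4\min\{a_j,b/a_j\})$ with the largest factor omitted.

This shows, up to the factor $C^n$, how far the bounds of Hayes and Larman, Shevchenko, Morgan and Brimkov can be improved by any formula in the lengths of the coefficients. It also gives a lower bound for maximizing a convex function known only through its values.

**Keywords:** Knapsack polytope, number of vertices, lower bound, convex criterion.

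## 1. INTRODUCTION

Consider the unbounded Knapsack Problem

(KP) $\quad\max f(x)$ subject to $ax\le b,\ x\in Z_0^n$,

where $a_1,\dots,a_n,b$ are positive integers, $Z_0$ is the set of nonnegative integers, and $f$ is convex. Some vertex of the knapsack polytope $P_Z(a,b)=\mathrm{conv}\{x\in Z_0^n: ax\le b\}$ is optimal. The number $N(a,b)$ of these vertices therefore governs the algorithms which solve KP by listing them.

Brimkov [4] accelerated the algorithm of Hayes and Larman [6] by sharpening their polylogarithmic bound for $N(a,b)$. He lowered its degree to $n-1$ and considered a larger base for the logarithms. The degree $n-1$ is known to be attained [10]. This leaves open which function of $n,a,b$ is the right bound, since the weights may have very different sizes, and any number of them may be close to the capacity.

We answer this question for bounds which depend on the binary lengths of the coefficients. From these lengths we define a number $F$ by an explicit convex program. Every input with the given lengths has at most $C^nF$ vertices (Theorem 1), and the mean over these inputs is at least $C^{-n}F$ (Theorem 2). Here $C$ is an absolute constant, which we do not optimize, and the coefficients need not be large in comparison with $n$. In a product of $n-1$ logarithms, a factor $C^n$ amounts to a bounded change of base. So the only improvements which remain possible are of that size.

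The upper bound encodes a vertex by the shorter of two descriptions of each coordinate (section 2.2). The lower bound develops Veselov's averaging method and is not constructive (section 2.3). The last section treats convex objective functions.

## 2. VERTICES OF THE KNAPSACK POLYTOPE

We first define $F$, collect some elementary facts and recall the known bounds. Then we prove the two theorems and evaluate $F$ in the main special cases.

### 2.1. Definitions and Subsidiary Results

Throughout, $n\ge2$ and logarithms are to the base 2. Put

$$\alpha_j=\lfloor\log a_j\rfloor,\quad \beta=\lfloor\log b\rfloor,\quad \gamma_j=\beta-\alpha_j,\quad A_j=2^{\alpha_j},\quad B=2^\beta .$$

Items heavier than $b$ can be deleted, so we assume $0\le\alpha_1\le\dots\le\alpha_n\le\beta$. Such an integer vector $(\alpha_1,\dots,\alpha_n,\beta)$ is called a *profile*. In a *random input* with this profile, the integers $a_j\in[A_j,2A_j)$ and $b\in[B,2B)$ are chosen uniformly and independently.

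Let $G$ be the compact convex set of all real vectors $v=(v_1,\dots,v_n)\ge0$ with

$$\sum_{j=1}^nA_j(2^{v_j}-1)\le B,\qquad v_1+\dots+v_j\le\alpha_j\quad(j=1,\dots,n).\tag{1}$$

Put $\lambda_j=1+\min\{\alpha_j,\gamma_j\}$ and $\lambda=\max_j\lambda_j$. Our bound is

$$F=\frac{\Psi}{\lambda},\qquad\text{where}\quad \Psi=\max_{v\in G}\prod_{j=1}^n(1+v_j).\tag{2}$$

We also write $\Psi_q=\max_{v\in G}\prod_{j\ne q}(1+v_j)$.

**LEMMA 1.**

(a) If $v\in G$, then $v_j\le\lambda_j$, and so $1+v_j\le2\lambda_j$.

(b) $n^{-n}\lambda_1\cdots\lambda_n\le\Psi\le2^n\lambda_1\cdots\lambda_n$.

(c) $F\le2\Psi_q$ for every $q$. If $\lambda_q=\lambda$, then $\Psi_q\le2^nF$.

PROOF. From (1), $v_j\le\alpha_j$ and $v_j\le\gamma_j+1$. This gives (a), the upper estimate in (b), and $F\le2\Psi_q$.

For each $j$, the point with $j$-th coordinate $\lambda_j-1$ and zeros elsewhere lies in $G$. The mean of these $n$ points gives the lower estimate in (b). The midpoint of the $q$-th of them and a point attaining $\Psi_q$ gives $\Psi\ge2^{-n}\lambda_q\Psi_q$. ∎

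**LEMMA 2.**

(a) Let $s_1,\dots,s_d>0$. The inequality $\sum|z_j|/s_j\le t$ has at most $e^t\prod(1+s_j)$ solutions in $Z_0^d$, and at most $e^t\prod(1+2s_j)$ solutions in $Z^d$.

(b) $G$ contains at most $(2e)^n\Psi_q$ integer points with $v_q=0$.

PROOF. For (a), sum $\exp(t-\sum|z_j|/s_j)$ over all $z$ and use $\sum_{k\ge1}e^{-k/s}\le s$.

For (b), let $v^*$ attain $\Psi_q$. Differentiating along the segment from $v^*$ to $v\in G$, we get $\sum_{j\ne q}(v_j-v_j^*)/(1+v_j^*)\le0$. Hence $\sum_{j\ne q}v_j/(1+v_j^*)\le n$, and (a) applies. ∎

We introduce a slack variable $x_0$, with $a_0=A_0=1$ and $\alpha_0=0$, and identify $P_Z(a,b)$ with the convex hull of

$$M=\Big\{x\in Z_0^{n+1}:\ \sum_{j=0}^na_jx_j=b\Big\}.$$

For $x\in M$ let $u(x)$ be the vector with coordinates $u_j(x)=\lfloor\log(1+x_j)\rfloor$, $j=0,\dots,n$.

The next lemma is known. Part (a) is the principle behind [6] and [9]. Part (b) is Gomory's pigeonhole argument [5]; see also [1].

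**LEMMA 3.** Let $x$ be a vertex.

(a) If $y\in M$ and $u(y)\le u(x)$ coordinatewise, then $y=x$.

(b) For $1\le m\le n+1$ we have $\prod_{j=0}^{m-1}(1+x_j)\le1+\sum_{j=0}^{m-1}a_jx_j$.

PROOF. (a) We have $y_j\le2^{u_j(x)+1}-2\le2x_j$. Thus $2x-y\in M$, and $x$ is the midpoint of $y$ and $2x-y$.

(b) Otherwise two different integer vectors $y,y'$ between $0$ and $x$, supported on $\{0,\dots,m-1\}$, have equal weight. Then both points $x\pm(y-y')$ lie in $M$, which is impossible. ∎

Let us recall the earlier results; those published in Russian are quoted from the survey [12]. With $Q=4b/a_{\min}$, Hayes and Larman [6] proved $N(a,b)\le\log^nQ$. Morgan [7] obtained

$$N(a,b)\le n\log(2n)\,\big(1+\log(1+b/a_{\min})\big)^{n-1},\tag{3}$$

and Theorem 3 of [4] is a bound of the same degree. Shevchenko [9] proved $N(a,b)\le\prod_j(1+\log(1+b/a_j))$ and, for $b\ge a_{\max}(a_{\max}-1)$,

$$N(a,b)\le1+\sum_{j=1}^n\binom{\alpha_j+n-1}{n-1}.\tag{4}$$

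For $n=2$, Veselov and Shevchenko found a sharp bound in terms of $a_{\min}$ (see [12]). Berndt, Jansen and Klein [3] proved a bound $(n\log a_{\max})^{O(\log a_{\max})}$. It is preferable to ours when $n$ is so large that the factor $C^n$ dominates.

In the other direction, Veselov [10] showed that the mean number of vertices is at least of order $\log^{n-1}\Delta$ in a family with $a_{\max}=\Delta$ and $b\ge\Delta(\Delta-1)$; see also [11]. In the form quoted in [12], his leading coefficient is smaller than that of (4) by a factor $n^{\Theta(n)}$. Bárány, Howe and Lovász [2] constructed general polyhedra attaining the degree $n-1$. These lower bounds concern particular families of inputs, whereas we need one for every profile.

### 2.2. An Upper Bound for Every Profile

**THEOREM 1.** There is an absolute constant $C$ such that $N(a,b)\le C^nF$ for every $n\ge2$, every profile and every input with this profile.

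Put $L=\lceil\log(4n+4)\rceil$, so that $4\le L\le2n$, and put $g_j=\gamma_j+2L$. For $x\in M$ and $1\le m\le n+1$ define

$$s_m(x)=\max_{0\le j<m}(\alpha_j+u_j(x)),\qquad r_m(x)=\sum_{j=0}^{m-1}a_j(1+x_j).$$

Then

$$2^{s_m(x)}\le r_m(x)<2^{s_m(x)+L}.\tag{5}$$

Let $S_m=\{s_i(x):x\in M,\ m\le i\le n+1\}$. These sets depend only on the input, and $S_1\supseteq\dots\supseteq S_{n+1}$.

The proof of the theorem rests on the following weighted variant of Goemans' lemma on geometric sequences of subset sums (see [8]).

**LEMMA 4.** For $1\le m\le n+1$ we have $|S_m|\le8L+4\sum_{j=m}^ng_j$.

PROOF. Some residue class modulo $2L$ contains $k\ge|S_m|/(2L)$ elements of $S_m$. For each such element $s_i(x)$ take the corresponding number $r_i(x)$. By (5), this gives positive numbers $\rho_1,\dots,\rho_k$ with $\rho_{l+1}>2^L\rho_l$. Hence the $2^{Lk}$ sums $\sum\varepsilon_l\rho_l$ with integers $0\le\varepsilon_l<2^L$ are different.

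Put $b'=b+\sum_{j=0}^na_j$. Then $r_i(x)=b'-\sum_{j\ge i}a_j(1+x_j)$, and $1+x_j\le2^{\gamma_j+1}$. So each of our sums has the form $zb'-\sum_{j\ge m}a_jz_j$, with integers

$$0\le z<k2^L,\qquad 0\le z_j<k2^{L+\gamma_j+1}.$$

There are $d=n-m+2$ of these integers. Counting their possible values gives

$$Lk\le d(\log k+L+1)+\sum_{j\ge m}\gamma_j .$$

Since $\log k\le\log d+k/d$ and $\log d+1\le L$, it follows that $(L-1)k\le2L+\sum_{j\ge m}g_j$. Finally, $|S_m|\le2Lk\le4(L-1)k$. ∎

PROOF OF THEOREM 1. Fix $q$ with $\lambda_q=\lambda$. Let $1,\dots,h$ be the indices with $\gamma_j\ge2L$ (possibly $h=0$). We shall assign a code to each vertex $x$. Write $u_j=u_j(x)$ and $s_j=s_j(x)$.

*1. The first description.* Let

$$R=\{j:1\le j\le h,\ \alpha_j+u_j>s_j\}.$$

For $j\in R$ let $j^-$ be the preceding element of $R\cup\{0\}$, and let $t$ be the last element of $R\cup\{0\}$. Put $v_j=u_{j^-}$ for $j\in R$, and $v_j=u_j$ for the other $j\in\{1,\dots,n\}$. Then $(u_t,v_1,\dots,v_n)$ is obtained from $u$ by a permutation which depends only on $R$. Moreover,

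$$s_j=\alpha_{j^-}+v_j\quad(j\in R),\qquad s_{h+1}=\alpha_t+u_t.\tag{6}$$

We claim that

$$v_1+\dots+v_j\le\alpha_j+2L\qquad(j=1,\dots,n).\tag{7}$$

Let $j\le h$, and let $i$ be the last element of $R\cup\{0\}$ not exceeding $j$. By Lemma 3(b) and (5),

$$v_1+\dots+v_j=u_0+\dots+u_j-u_i\le s_{j+1}+L-u_i=\alpha_i+L .$$

For $j>h$, Lemma 3(b) with $m=n+1$ bounds the sum by $\log(1+b)\le\beta+1\le\alpha_j+2L$. This proves (7).

*2. The second description.* Put $R'=R\setminus\{q\}$. For $j\in R'$ let $j^+$ be the next element of $R'\cup\{h+1\}$, and let

$$c_j=|S_j\cap[s_j,s_{j^+})|.$$

Put $c_j=0$ for $j\notin R'$. For $j\in R'$ we have $s_j\in S_j$ and $s_j<s_{j^+}$. Therefore $c_j$ and $s_{j^+}$ determine $s_j$.

The intervals $[s_j,s_{j^+})$ are disjoint and the sets $S_j$ are nested. So Lemma 4 gives

$$\sum_{j\ge m}c_j\le|S_m|\le8\sum_{j\ge m}g_j\qquad(m=1,\dots,n).$$

Multiply the $m$-th inequality by $1/g_m-1/g_{m-1}\ge0$, reading $1/g_0$ as $0$, and add. The result is $\sum c_j/g_j\le8n$.

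For $j\in R'$ divide with remainder:

$$c_j=d_j(\gamma_j-L)+f_j,\qquad0\le f_j<\gamma_j-L .$$

As $\gamma_j\ge2L$, we have $\gamma_j-L\ge g_j/4$. Consequently,

$$\sum_{j\in R'}d_j\le32n,\qquad A_j2^{f_j}\le B2^{-L}\le B/n\quad(j\in R').\tag{8}$$

*3. The shorter description.* Put $w_q=0$, put $w_j=\min\{v_j,f_j\}$ for $j\in R'$, and put $w_j=v_j=u_j$ for the remaining $j\in\{1,\dots,n\}$. Since $w\le v$, the vector $w$ satisfies (7). By (8) and $ax\le b<2B$, it also satisfies $\sum A_j(2^{w_j}-1)\le3B$.

Subtract 2 from each coordinate of $w$, stopping at zero. This divides each $2^{w_j}-1$ by at least 4. Then remove $2L$ further units, always from the first nonzero coordinate, stopping if the vector vanishes. We obtain an integer point $w'\in G$ with $w'_q=0$. The vector $w-w'$ is nonnegative, and its coordinates sum to at most $2n+2L\le6n$.

*4. The code.* The code of $x$ consists of the following data. To count them, note that at most $2^{n+T}$ vectors in $Z_0^n$ have sum at most $T$.

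- The sets $R$ and $\{j\in R':w_j=v_j\}$ have at most $4^n$ values.
- The vectors $(d_j)$ and $w-w'$ have at most $2^{40n}$ values.
- The number $s_{h+1}$ has at most $8L+16Ln$ values, by Lemma 4.
- The point $w'$ has at most $(4e)^nF$ values, by Lemmas 2(b) and 1(c).

So there are at most $C^nF$ codes.

The code gives $w$, and hence $v_j$ for $j\notin R\cup\{q\}$. It gives $u_t$ by (6). Now go through $R'$ in decreasing order. When $j$ is reached, $s_{j^+}$ is known. The code supplies either $v_j$ or $f_j$, and says which. In the latter case we find $c_j$ and then $s_j$. In both cases (6) gives both $v_j$ and $s_j$, and we can continue.

Thus the code determines all coordinates of $u(x)$ but one, whose position is also determined. If two vertices have the same code, their vectors $u$ are comparable, and the vertices coincide by Lemma 3(a). ∎

### 2.3. The Matching Lower Bound

**THEOREM 2.** There is an absolute constant $C$ such that, for every $n\ge2$ and every profile, the mean of $N(a,b)$ over the inputs with this profile is at least $C^{-n}F$.

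PROOF. As in [10], we estimate the probability that a given point is a vertex and sum over the points. The points have to be chosen so that they are feasible, and so that short linear relations between the weights are unlikely, whatever the sizes of these weights.

*1. Removing unimportant items.* Let $v\in G$ attain $\Psi$, and put

$$J=\{j:\alpha_j\ge200n,\ v_j\ge200\}.$$

By (1), the $v_j$ with $\alpha_j<200n$ sum to less than $200n$. Hence $\prod_{j\notin J}(1+v_j)\le(201e^{200})^n$. If $|J|\le1$, the theorem follows from $N(a,b)\ge1$ and Lemma 1(a).

Otherwise pass to the face $x_j=0$ $(1\le j\le n,\ j\notin J)$. It is the knapsack polytope of the items in $J$, and the restriction of $v$ satisfies (1) for their profile. After renumbering, and writing $n$ for $|J|$, we have

$$n\ge2,\qquad v\in G,\qquad\alpha_j\ge200n,\quad v_j\ge200\quad(j=1,\dots,n).\tag{9}$$

By Lemma 1(a), it suffices to show under (9) that the mean number of vertices is at least $c^n\prod_{j\ne q}(1+v_j)$, for some $q$ and an absolute constant $c\in(0,1)$.

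*2. Choosing two neighbouring items.* We find $q\in\{1,\dots,n\}$ and $\theta\in\{1/136,\,1/16\}$ such that, with $p=q-1$ and $\sigma=\sum_{j\ne q}v_j$,

$$\alpha_p+\alpha_q-\beta\le\theta\sigma\le\alpha_q/8.\tag{10}$$

Let $r\in\{1,\dots,n\}$ be the largest index with $\alpha_{r-1}+\alpha_r\le\beta$. It exists because $\alpha_0=0$. Let $V=\sum v_j$, so that $V\le\alpha_n$.

If $V\le17\alpha_r$, take $q=r$ and $\theta=1/136$. Then (10) is immediate.

If $V>17\alpha_r$, then $r<n$. Take $q=r+1$ and $\theta=1/16$. Now $\alpha_p+\alpha_q>\beta$, so $\sigma\le\beta<2\alpha_q$, which gives the right inequality. Also $v_q\le\gamma_q+1\le\alpha_p$, so $\sigma>16\alpha_p$, which gives the left one.

*3. The boxes.* For each $j\in\{1,\dots,n\}\setminus\{q\}$ choose an integer $k_j\in[\theta v_j,2\theta v_j]$. Since $\theta v_j\ge1$, there are at least $\theta v_j/2\ge(1+v_j)/544$ choices. Put

$$X_{j-1}=2^{k_j}\ \ (1\le j<q),\qquad X_j=2^{k_j}\ \ (j>q),$$

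$$Y=2^{\sum k_j},\qquad X_p=2^{-16n}A_q/Y.$$

This defines $X_j$ for all $j$ in $I=\{0,\dots,n\}\setminus\{q\}$. By (9) and (10),

$$X_j\le Y\le A_q^{1/4}\le X_p\quad(j\ne p),\qquad A_pX_p\le2^{-16n}B.\tag{11}$$

Consider the box $\{x\in Z^I:X_j\le x_j<2X_j\}$. It has exactly $2^{-16n}A_q$ points, and different choices of $(k_j)$ give disjoint boxes.

We have $2^{k_j}\le2^{v_j/8}\le(2^{v_j}-1)/8$ and $A_{j-1}\le A_j$. So (1) gives $\sum_{j\in I\setminus\{p\}}A_jX_j\le B/8$. Together with (11), this shows that each point of the box satisfies

$$\sum_{j\in I}a_jx_j<4\sum_{j\in I}A_jX_j\le B\le b.\tag{12}$$

*4. Short relations are unlikely.* Fix a box. Call a nonzero vector $z\in Z^{n+1}$ a *short relation* if

$$\sum_{j=0}^na_jz_j=0,\qquad\sum_{j\in I}|z_j|/X_j\le4n .$$

We show that with probability at least $1/4$ there is no short relation.

If $p=0$, then $a_p$ and $a_q$ are coprime. If $p\ge1$, then $A_q\ge A_p\ge2^{400}$. The probability that they are not coprime is then at most

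$$\sum_{\pi<2A_p,\ \pi\text{ prime}}\Big(\frac1\pi+\frac1{A_p}\Big)^2<\frac12,$$

since the reciprocal squares of the primes sum to less than $0.46$.

It remains to bound the probability that $a_p,a_q$ are coprime and a short relation exists. By Lemma 2(a) and $3e^4<2^8$, the restriction of $z$ to a set $S\subseteq I$ has at most $2^{8n}\prod_{j\in S}X_j$ possible values. In particular, $z'=(z_j)_{j\ne p,q}$ has at most $2^{8n}Y$ values.

We also use the following remark. If $i<j$ and $a_i$ is fixed, then $a_j$ lies in a given residue class modulo $a_i$ with probability at most $1/A_i$. Indeed, the range of $a_j$ splits into blocks of length $A_i\le a_i$.

There are three kinds of short relations.

(i) *$z_j\ne0$ for some $j>q$.* Fix $z'$, such an index $j$, and all weights except $a_j$, with $a_p,a_q$ coprime. The relation implies

$$a_jz_j+a_pz_p\equiv s\pmod{a_q}$$

for a fixed integer $s$. Put $d=\gcd(z_j,a_q)$. By (11), $d\le|z_j|\le4nX_p$.

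The congruence determines $z_p$ modulo $d$. This leaves at most $8nX_p/d+1\le12nX_p/d$ values of $z_p$. Each of them allows at most $d$ residues of $a_j$ modulo $a_q$. Summing over $z'$, the probability is at most

$$2^{8n}Y\cdot12nX_p/A_q=12n\,2^{-8n}.$$

(ii) *$z_j=0$ for all $j>q$, and $z_q\ne0$.* By (11),

$$|z_q|\le\frac{2A_p}{A_q}\sum_{j\le p}|z_j|\le W,\qquad\text{where}\quad W=\frac{8nA_pX_p}{A_q}.$$

Fix $z'$ and all weights except $a_q$. The relation implies $a_qz_q\equiv s\pmod{a_p}$ for a fixed integer $s$. Put $d=\gcd(s,a_p)$.

If $a_q$ is coprime to $a_p$, then $\gcd(z_q,a_p)=d$. This leaves at most $2W/d$ nonzero values of $z_q$. Each of them allows at most $d$ residues of $a_q$ modulo $a_p$. Summing over $z'$, the probability is at most

$$2^{8n}Y\cdot2W/A_p=16n\,2^{-8n}.$$

(iii) *$z_j=0$ for all $j\ge q$.* Let $m$ be the last index with $z_m\ne0$, so that $1\le m\le p$. Put $Y_m=X_0\cdots X_{m-1}$. By (1),

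$$Y_m\le2^{(v_1+\dots+v_m)/8}\le A_m^{1/8}.$$

Also $|z_m|\le2\sum_{j<m}|z_j|\le8nY_m$. So there are at most $16n2^{8n}Y_m^2$ possible vectors $z$. When the other weights are fixed, each of them is a relation for at most one value of $a_m$. The probability is at most

$$\sum_{m=1}^p16n\,2^{8n}A_m^{-3/4}\le16n^2\,2^{-142n}.$$

For $n\ge2$ the three estimates sum to less than $1/4$. This proves the assertion.

*5. Counting vertices.* Suppose that the weights have no short relation, and let $x$ be a point of the box. Since $\gamma_q\ge v_q-1\ge1$, the range of $b$ splits into blocks of length $2A_q>a_q$. So with probability at least $1/(2A_q)$ we have

$$b\equiv\sum_{j\in I}a_jx_j\pmod{a_q}.$$

In this case (12) shows that a suitable integer $x_q\ge0$ completes $x$ to a point of $M$.

This point is the only minimizer on $M$ of the linear function $\varphi(y)=\sum_{j\in I}y_j/X_j$. Indeed, $\varphi(x)<2n$. If $y\in M$, $y\ne x$ and $\varphi(y)\le\varphi(x)$, then $y-x$ would be a short relation. Hence $x$ is a vertex.

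The mean number of vertices supplied by one box is therefore at least

$$\frac14\cdot2^{-16n}A_q\cdot\frac1{2A_q}=2^{-16n-3}.$$

There are at least $544^{-n}\prod_{j\ne q}(1+v_j)$ disjoint boxes, and the theorem follows. ∎

### 2.4. Special Cases

Theorems 1 and 2, together with Lemma 1(b), give the following.

**COROLLARY 1.** For fixed $n$, uniformly over all profiles, both the largest and the mean number of vertices are

$$\Theta\!\left(\frac{\lambda_1\lambda_2\cdots\lambda_n}{\max_j\lambda_j}\right).$$

Here $\lambda_j$ is within an absolute constant factor of $\log(4\min\{a_j,b/a_j\})$. So in fixed dimension, replacing a weight of size $a_j$ by one of size $b/a_j$ does not change the order of the largest or the mean number of vertices.

For example, let $k\ge1$, and let each weight, with at most one exception, be at most $2^k$ or at least $b/2^k$. Then $N(a,b)=O(k^{n-1})$ for fixed $n$, however large $b$ and $a_{\max}$ are.

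For variable $n$, write $U\approx U'$ if $C^{-n}U'\le U\le C^nU'$ with an absolute constant $C$.

**COROLLARY 2.** If $\alpha_1=\dots=\alpha_n=\alpha\le\beta$, then both the largest and the mean number of vertices are $\approx(1+\tau)^{n-1}$, where

$$\tau=\min\Big\{\frac\alpha n,\ \log\Big(1+\frac{2^{\beta-\alpha}}n\Big)\Big\}.$$

PROOF. The point $(\tau,\dots,\tau)$ lies in $G$. By (1) and Jensen's inequality, the mean of the coordinates of any $v\in G$ is at most $\tau$. Hence $\Psi=(1+\tau)^n$. Finally, $(1+\tau)/2\le\lambda\le n(1+\tau)$. ∎

**COROLLARY 3.** Among the inputs with $n$ items and $a_{\max}\le b$, the largest number of vertices is

(a) $\approx\log^{n-1}(2+Q/n)$ under the restriction $4b/a_{\min}\le Q$, where $Q\ge4$;

(b) $\approx(1+n^{-1}\log\Delta)^{n-1}$ under the restriction $a_{\max}\le\Delta$, where $\Delta\ge1$;

(c) $\approx(1+\ell/n^2)^{n-1}$ if $a_1,\dots,a_n,b$ have at most $\ell$ binary digits in total, where $\ell\ge n+1$.

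PROOF. For the upper bounds use $F\le2\Psi_n$. In the three cases, (1) gives respectively

$$\sum(2^{v_j}-1)\le Q/2,\qquad\sum v_j\le\log\Delta,\qquad\sum(n-j+1)v_j\le\ell .$$

Jensen's inequality settles (a) and (b). In (c), apply the inequality of arithmetic and geometric means to the numbers $(n-j+1)(1+v_j)$, $j<n$. It gives $n!\,\Psi_n\le\big((\ell+n^2)/(n-1)\big)^{n-1}$, as required.

For the lower bounds use Corollary 2. In (a), if $Q\ge16$, take $\beta-\alpha=\lfloor\log Q\rfloor-3$ and $\alpha=n(\beta-\alpha)$. In (b) take $\alpha=\lfloor\log\Delta\rfloor-1$, and in (c) take $\alpha=\lfloor\ell/(n+2)\rfloor-1$. In these two cases, if $\alpha\ge4n$, put $\beta=2\alpha-2$; then $\tau=\alpha/n$. If $Q<16$ in (a), or $\alpha<4n$ in (b) and (c), the estimate $N(a,b)\ge1$ suffices. ∎

The upper estimate in (a) for $Q\ge n^2$ already follows from (3), and that in (b) for large $b$ follows from (4).

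Let $Q\to\infty$ in (a). Any bound $C(n)\log_\omega^{n-1}Q$ valid for all inputs, with a base $\omega=\omega(n)>1$, must then have $C(n)\ge C^{-n}(\log\omega)^{n-1}$. So the base in Corollary 3 of [4] cannot tend to infinity with $n$ while $C(n)$ stays at most exponential. The inputs used in (b) satisfy $b\le a_{\max}(a_{\max}-1)$, so they limit Corollary 4 of [4] as well.

## 3. A LOWER BOUND FOR THE ALGORITHMS

The algorithm of [4] solves KP by evaluating $f$ at the vertices. A standard adversary argument shows that essentially none of these evaluations can be saved.

**COROLLARY 4.** Consider deterministic algorithms which solve KP for every convex $f$ and learn about $f$ only through its values at points of $Z_0^n$. For every profile, $C^nF$ evaluations suffice on all inputs, and at least $C^{-n}F-1$ evaluations are needed on some input.

PROOF. The first assertion follows from Theorem 1. By Theorem 2, it remains to show that $N(a,b)-1$ evaluations are necessary.

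Let $f_0(x)$ be the Euclidean distance from $x$ to $P_Z(a,b)\subset R^n$. It vanishes at the feasible points and is at least $1/\|a\|$ at the other points of $Z_0^n$.

For a vertex $w$, choose an affine function $l$ which is positive at $w$ and nonpositive at the other feasible integer points. Then $l(x)\le l(w)+\|\nabla l\|f_0(x)$ for all $x$. After multiplying $l$ by a small positive number, we thus have $l\le f_0$ on $Z_0^n\setminus\{w\}$.

The convex function $f_w=\max\{f_0,l\}$ agrees with $f_0$ on $Z_0^n\setminus\{w\}$, and $w$ is the only optimal solution of KP for $f_w$. Suppose that the algorithm, run on $f_0$, omits two vertices $w$ and $w'$. Then it returns the same answer for $f_w$ and $f_{w'}$, and one of these answers is wrong. ∎
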